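# How accurately does Dyson's density count the eigenvalues of invariant random-matrix models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the largest error made when the mean number of eigenvalues below a given energy in a unitary-invariant ensemble is computed from Dyson's density. For polynomial confinement potentials of degree at most $2p$, the supremum of this error over all couplings, energies and matrix sizes is of order $p$. If Dyson's density is supported on a single interval, it is of order $\log^2p$. Both orders are attained by even potentials. The upper bounds need no regularity assumption and hold at multicritical points of every order.

---

Dyson's picture of the eigenvalues as a charged fluid underlies most calculations in random-matrix theory. It replaces $N$ discrete levels by a continuous density fixed by electrostatics. Kanzieper and Freilikher [1] proposed that this density, continued beyond its support, also fixes the genuine density of states in every spectral range. Their argument concerns even polynomial potentials with a single band, and it carries no error estimate. It leads one to ask how far apart the two densities can be when the couplings are completely free.

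Consider $N\times N$ Hermitian matrices with probability density proportional to $\exp\{-2\,\mathrm{Tr}\,V(\mathbf H)\}$, where $V$ is a real polynomial of degree $2p$ with positive leading coefficient. Its coefficients may depend on $N$ in any way. Let $P_n$ be orthonormal for $w=e^{-2V}$. The genuine density of states is
$$\nu_N(x)=w(x)\sum_{n<N}P_n(x)^2 .\tag{1}$$
Dyson's density $\nu_D$ minimizes $-\iint\log|x-t|\,\nu(x)\nu(t)\,dx\,dt+2\int V\nu$ among densities of mass $N$. Put $g(z)=\int\log(z-t)\nu_D(t)dt$ and $U=\mathrm{Re}\,g$. After a constant is added to $V$, the minimizer is characterized by
$$\varphi:=V-U\ge0\ \text{ on }\mathbb R,\qquad \varphi=0\ \text{ on the support of }\nu_D.\tag{2}$$
Moreover, $Q=(V'-g')^2$ is a real polynomial of degree $4p-2$, and $\pi\nu_D=\sqrt{\max(-Q,0)}$ [2,3]. Thus the support consists of finitely many bands. We study
$$\mathcal D(V,N)=\sup_x|\mathcal N(x)-F(x)|,\qquad \mathcal N(x)=\int_{-\infty}^x\nu_N,\qquad F(x)=\int_{-\infty}^x\nu_D .\tag{3}$$

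Earlier results fall into three groups.

- *Regular potentials.* For the Gaussian ensemble $\mathcal D$ is bounded in $N$ [4]. Precise asymptotics of $\nu_N$ are known for $V=NV_0$ with $V_0$ fixed and regular [5], and uniformly over suitable families of convex potentials [6]. The error constants depend on the potential or the family.

- *Critical potentials.* Bands are born and merge as the couplings vary [7], and each transition requires its own local analysis. At multicritical edges the limits involve the Painlevé I hierarchy [8–10], rather than the Bessel functions proposed in Ref. [1].

- *General potentials.* Concentration inequalities [11] and discrepancy theorems of Erdős–Turán type [12] need little regularity, but their bounds on counting errors grow with $N$.

We know of no earlier bound on $\mathcal D$ that is uniform in both $N$ and the couplings. We prove the following four statements, in which $C$ and $c$ are positive absolute constants.

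**(I)** *For every $V$ of degree $2p$ and every $N\ge1$,*
$$\mathcal D(V,N)\le Cp.\tag{4}$$
*The number $Z(x)$ of zeros of $P_N$ in $(-\infty,x]$ satisfies*
$$|Z(x)-F(x)|\le23p+9 .\tag{5}$$

**(II)** *If the support of $\nu_D$ is a single interval, then for every $N\ge1$*
$$\mathcal D(V,N)\le C\log^2(p+1).\tag{6}$$

**(III)** *For every $p$ and every $N\ge p/2$, the supremum of $\mathcal D(V,N)$ over even $V$ of degree $2p$ is at least $\frac12\lfloor(p-1)/4\rfloor$.*

**(IV)** *For every large $p$ there are an $N$ of order $\log^2p$ and an even single-band $V$ of degree at most $2p$ with $\mathcal D(V,N)\ge c\log^2p$.*

In particular, $\log^2p$ is the exact order of the worst error in the class of Ref. [1]. Below, $\lesssim$ and $\asymp$ denote bounds with absolute constants, and $\eta=|\mathrm{Im}\,z|$.

**A.** We begin with Eq. (5). Let $C_n(z)=\int P_n(t)w(t)(z-t)^{-1}dt$, with boundary values taken from above. If $c_N>0$ is the recurrence coefficient, then
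$$c_N(P_NC_{N-1}-P_{N-1}C_N)=1.\tag{7}$$
The vectors $e^{-V}(P_{N-1},P_N)^T$ and $e^{V}(C_{N-1},C_N)^T$ both solve the Shohat–Bonan–Clark system [13]
$$\Psi'=\begin{pmatrix}-q_1&-q_2\\ q_0&q_1\end{pmatrix}\Psi .\tag{8}$$
The $q_j$ are real polynomials of degree less than $2p$. The entry $q_0$ is the function $A_N$ of Ref. [1]; it has degree $2p-2$ and positive leading coefficient.

*Two phases.* The function $G=P_NC_N=\int P_N^2w\,(z-t)^{-1}dt$ has negative imaginary part in the closed upper half-plane, except at the zeros of $P_N$. By Eq. (7), $C_N$ has no zeros in that half-plane. On the real axis set
$$\vartheta=Z+1+\pi^{-1}\arg G,\qquad-\pi<\arg G<0 .$$
This differs from $\pi^{-1}\arg C_N$ by a constant, so it is continuous. Also $\lfloor\vartheta\rfloor=Z$, $\vartheta(-\infty)=0$ and $\vartheta(+\infty)=N+1$.

Since $\mathrm{Im}\,C_N=-\pi P_Nw$, Eqs. (7) and (8) give $\vartheta'=q_0w/(c_N|C_N|^2)$. Hence $\vartheta$ decreases on at most $p-1$ intervals. On each it drops by less than $1$, because $Z$ is nondecreasing. Therefore
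$$\int\max(-\vartheta',0)\,dx\le p-1.\tag{9}$$

In the upper half-plane define
$$\Phi=V-g+i\pi N,\qquad a=e^{2\Phi},\qquad X=2\pi i\,P_N^2e^{-2g}/G,\qquad Y=X+a .$$
On the real axis $\Phi=\varphi+i\pi F$ and $Y=a\overline{C_N}/C_N$. The function $X$ has no nonreal zeros, so $X=|X|e^{-2\pi i\psi}$ with $\psi$ harmonic. With a suitable branch, the boundary values are
$$\begin{aligned}|X|&=2e^{2\varphi}|\sin\pi\vartheta|,&\psi&=Z+\tfrac14+\tfrac12\{\vartheta\}-F,\\ Y&=e^{2\varphi}e^{-2\pi i\beta},&\beta&:=\vartheta-F,\end{aligned}\tag{10}$$
where $\{\cdot\}$ is the fractional part. Note that $|\psi-\beta|\le\frac14$. At infinity $X$ is asymptotic to a positive multiple of $iz$, and all limit values of $\psi$ lie in $[\frac14,\frac34]$.

*Lenses.* We use the steepest-descent curves of $\Phi$, as in the Riemann–Hilbert method [5]. For all but finitely many $f\in(0,N)$, a curve $\Gamma_f$ leaves the real point where $F=f$, has $\mathrm{Im}\,\Phi=\pi f$, and avoids the zeros of $Q$. Along it $\mathrm{Re}\,\Phi$ decreases from $0$. By Eq. (2) it cannot return to the real axis. It therefore tends to infinity in one of the $p$ directions in which $z^{2p}<0$.

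These curves are disjoint. So there are $0=f_0\le f_1\le\dots\le f_p=N$ such that the curves with $f_{i-1}<f<f_i$ share one direction. A *lens* is the closed region bounded by two such curves (its sides) and the real segment between them (its base).

In a lens $\mathrm{Re}\,\Phi\to-\infty$ at infinity. A positive maximum of $\mathrm{Re}\,\Phi$ would lie on the base, outside the support. This is impossible, since there $\mathrm{Re}\,\Phi$ extends harmonically by even reflection. Thus $|a|\le1$ in the lens and $|a|=|Y|=1$ on its base. At points of a lens where $|Y|>1$, define
$$\beta=\psi+(2\pi)^{-1}\mathrm{Arg}(1-a/Y).$$
Then $Y=|Y|e^{-2\pi i\beta}$, and the definition agrees with Eq. (10) at the base.

Fix a real level $\ell$ and put $\omega=e^{-2\pi i\ell}$. Null sets of levels will be ignored. For each $i$ choose two lenses, as follows.

- If $f_i-f_{i-1}>2$, the *outer* lens has sides with parameters in $(f_{i-1},f_{i-1}+1)$ and $(f_i-1,f_i)$, both in $\frac12-\ell+\mathbb Z$. On these sides $a/\omega<0$.
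- If $f_i-f_{i-1}>4$, the *inner* lens has sides with parameters in $(f_{i-1}+1,f_{i-1}+2)$ and $(f_i-2,f_i-1)$, both in $-\ell+\mathbb Z$. On these sides $a/\omega>0$.

Let $J_k=\{x:\min_i|F(x)-f_i|\le k\}$. Real points outside $J_1$ lie in outer bases, and those outside $J_2$ lie in inner bases. The set $J_1$ meets no inner lens.

Let $\Sigma_X$ be the set where $|X|>1$ and $\psi=\ell$, taken in the closure of the complement of the inner lenses. Let $\Sigma_Y$ be the set where $|Y|>1$ and $\beta=\ell$, taken in the outer lenses. Call $\ell$ *active* if either set is nonempty.

*Few levels are active.* Let $\ell\notin[\frac14,\frac34]$ be active. Both sets are then bounded, so the larger of $\sup_{\Sigma_X}|X|$ and $\sup_{\Sigma_Y}|Y|$ is attained at some point $z$. By the open mapping theorem, $z$ lies on the boundary of the corresponding region.

Suppose first that the maximum is attained in $\Sigma_Y$. Then $z$ is not on a base, so it is on a side of an outer lens. There $X/\omega=|Y|+|a|$ and $\psi=\beta$. Hence $z\in\Sigma_X$ with a larger value, a contradiction.

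Suppose next that it is attained in $\Sigma_X$ on a side of an inner lens. There $Y/\omega=|X|+|a|$, so $z\in\Sigma_Y$ with a larger value, again a contradiction.

So $z$ is real and belongs to $J_2$. Discarding finitely many levels, we may assume that $X$ is analytic at $z$. If $\psi'(z)>0$ along the real axis, the Cauchy–Riemann equations show that the curve $\psi=\ell$ enters the upper half-plane with $|X|$ increasing. Hence $\psi'(z)\le0$.

Now $\psi'=\frac12\vartheta'-\nu_D$, and $J_2$ has Dyson mass at most $4p$. By Eq. (9), the active levels have measure at most
$$4p+\tfrac12(p-1)+\tfrac12=\tfrac92p.\tag{11}$$

*A rise of $\beta$ makes many levels active.* Let $x_1<x_2$ and $M=\beta(x_2)-\beta(x_1)>0$. Cut $[x_1,x_2]$ into intervals of two kinds. Those of the first kind have interior outside $J_1$. Those of the second kind lie in $J_1$; there are at most $p+1$ of them, and $F$ grows by at most $2$ on each.

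To a piece $[s,t]$ assign the interval $I$ of levels that lie below $\beta(t)$ and above the values of $\beta$ at all earlier cut points, including $s$. These intervals are disjoint and have total length at least $M$.

For a piece of the first kind, almost every $\ell\in I$ is attained at a point where $\beta'>0$ and $|Y|=1$. The Cauchy–Riemann argument gives nearby points of $\Sigma_Y$, so $\ell$ is active.

For a piece of the second kind, remove length $\frac14$ from each end of $I$, so that $\psi(s)<\ell<\psi(t)$. Let $x(\ell)$ be the first point after $s$ at which $\psi\ge\ell$. If $\{\vartheta\}\in(\frac16,\frac56)$ there, then $\psi=\ell$ and $|X|>1$, so $\ell$ is active. Otherwise Eq. (10) shows that $\ell+F(x(\ell))$ is within $\frac13$ of an integer.

The map $\ell\mapsto\ell+F(x(\ell))$ does not shrink distances, and its range has diameter at most $|I|+2$. So at most $|I|+\frac{11}3$ integers occur, each accounting for measure at most $\frac23$. The inactive part of $I$ thus has measure at most $\frac23|I|+3$.

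Comparison with Eq. (11) gives $\frac13M-3(p+1)\le\frac92p$, so $M\le23p+9$. Since $\beta(-\infty)=0$, $\beta(+\infty)=1$ and $\beta-1<Z-F\le\beta$, Eq. (5) follows.

**B.** To obtain Eq. (4) we compare $\mathcal N$ with the counting function $Z_{N-1}$ of the zeros of $P_{N-1}$, which interlace those of $P_N$. We must show that $E=\mathcal N-Z_{N-1}$ is $O(p)$. Two standard facts will be used.

(a) Let $f$ be holomorphic in the upper half-plane with $\eta|f'|\le\Lambda$. The mean of $f$ over a real interval of length $r$ differs by $O(\Lambda)$ from its value at any point at height $\asymp r$ and distance $O(r)$. This follows from Cauchy's theorem on a square, and holds equally in the disc.

(b) Suppose the Cauchy transform of a positive measure differs from $f$ by a function holomorphic in $|z-t|<r$. Then the mass of $[t-r/2,t+r/2]$ is $\lesssim r^{-2}\iint_{|z-t|<r}\eta|f|$. This is the Cauchy–Green formula with a cutoff satisfying $|\bar\partial\chi|\lesssim\eta/r^2$.

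The ratios $u=P_N/P_{N-1}$ and $v=C_N/C_{N-1}$ map the upper half-plane into the upper and lower half-planes, respectively. By Eq. (8), both solve
$$\xi'=q(\xi):=q_2\xi^2+2q_1\xi+q_0 .$$
Put $e=u'/(u-v)$ and $\tilde e=v'/(u-v)$. The Schwarz–Pick lemma gives $|e|,|\tilde e|\le1/\eta$.

The Cauchy transform of $\nu_N$ is
$$W=c_N(P_N'C_{N-1}-P_{N-1}'C_N)=P_{N-1}'/P_{N-1}+e .$$
So $e$ is the Cauchy transform of $dE$, and the harmonic extension of $E$ has gradient at most $|e|/\pi$. With $y=V'-W=q_2u+q_1-e$ and $R=q_1^2-q_0q_2$, direct algebra gives
$$y^2-e\tilde e=R,\qquad (u-v)\,q(\xi)=e(\xi-v)^2+2y(\xi-u)(\xi-v)+\tilde e(\xi-u)^2.\tag{12}$$
The first identity is the finite-$N$ loop equation (cf. Ref. [14]). The polynomial $R$ is real, of degree $4p-2$.

Fix a real $x$. Put $M(r)=r\max_{|z-x|=r}|R|^{1/2}$, and define $r_0$ by $M(r_0)=K$, a large absolute constant. Then $M(r)\ge Kr/r_0$ for $r\ge r_0$.

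In the disc $|z-x|<r_0$ we have $|y|,|y+e|\lesssim1/\eta$. By (b), $E$ has variation $O(1)$ within distance $r_0/2$ of $x$. By (a), $E(x)=E(x+ir_0)+O(1)$. Since $E(x+i\infty)=\frac12$, it remains to follow $E(x+ir)$ for $r\ge r_0$.

Let $\rho_j$ be the distances from $x$ to the zeros of $R$, and let $d(r)=\sum_j\min(r/\rho_j,\rho_j/r)$. Then $\int d(r)\,dr/r\le8p$. Fix a small absolute $c_0$. The radii with $d\ge c_0$ contribute $O(p)$, because $|e|\le1/r$.

Between consecutive $\rho_j$, the function $d$ is convex in $\log r$. The remaining radii therefore form at most $4p$ intervals $(r_1,r_2)$. For each of them, $R$ equals a monomial in $z-x$ times $1+O(c_0)$ on the annulus $r_1/8\le|z-x|\le8r_2$. There are two cases.

*$R$ is positive on a real side of the annulus,* say the right one. By (a), the change of $E(x+ir)$ is at most $O(1)$ plus the variation of $E$ on $[x+r_1,x+2r_2]$.

Near this segment $\sqrt R$ is holomorphic and real on the axis. For the appropriate branch, Eq. (12) gives
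$$|y-\sqrt R|\lesssim\min(\eta^{-1},\eta^{-2}|R|^{-1/2}).$$
By (b), a dyadic piece at distance $r$ has $\nu_N$-mass $\lesssim M(r)^{-1/2}$. These masses sum to $O(1)$.

On the real axis $u'>0$, and $q_2>0$ at the zeros of $P_{N-1}$. Between two consecutive zeros in the segment, $q_2$ must vanish. Otherwise $u$, which runs from $-\infty$ to $+\infty$, would meet $-q_1/q_2$, where $u'=-R/q_2<0$. All such segments together therefore contain $O(p)$ zeros.

*$R$ is negative on both real sides.* We claim that $q$ has exactly one root $u_0(z)$ in the upper half-plane for every $z$ with $r_1\le|z-x|\le r_2$.

Real Möbius changes of $\xi$ preserve $y$, $R$, Eq. (12) and the bounds on $e,\tilde e$. For a given $z$ above the axis, arrange that $u(z)=i$ and $v(z)\in[-i,0)$. By Eq. (12), the coefficients of $q$ are then $\lesssim|R|^{1/2}+1/\eta$. If $\eta|R|^{1/2}$ is large, one root lies within hyperbolic distance $O(\eta^{-1}|R|^{-1/2})$ of $u$. Likewise one root lies in the lower half-plane, near $v$.

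To reach the real axis, normalize instead by $u(x+ir)=i$. By Schwarz–Pick, this costs a factor $O(r/\eta)$ for $|z-x|\asymp r$. So the coefficients of $q$ are $\lesssim(r/\eta)^2M(r)/r$. Their logarithms are subharmonic, and averaging over discs of radius $r/8$ removes the factor $(r/\eta)^2$.

At real $z$ the form $q$ is real, and its discriminant is negative and of size $M(r)^2/r^2$. By Cauchy's estimates, $q$ has no root in $\mathbb R\cup\{\infty\}$ for $\eta\le c'r$, with $c'$ absolute. Since $K$ is large, this strip overlaps the region treated above. Continuity and complex conjugation prove the claim.

Thus $u_0$ is a single-valued holomorphic map from the annulus to the upper half-plane. Map the target to the disc and apply Cauchy's formula on the annulus. Comparing $u$ with $u_0$ near $x+ir$ then gives
$$r|e(x+ir)|\le r|u'|/\mathrm{Im}\,u\lesssim r_1/r+r/r_2+1/M(r).$$
The integral against $dr/r$ is $O(1)$. Summing over the annuli proves $|E(x)|\lesssim p$, and with it (I).

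**C.** We turn to (II). We may take the support to be $[-1,1]$, and $p\ge2$, since only an upper bound on the degree is used. One logarithm comes from the following lemma, which says that a polynomial is irregular at only $O(\log p)$ scales around any point.

*Lemma.* Let $\Gamma$ be the real axis or the unit circle, let $x\in\Gamma$, and let $\varrho(z)=\mathrm{const}\cdot\prod_j|z-z_j|^{1/2}$ have at most $8p$ factors. Fix $K\ge1$. There are $r_0>0$ and a function $s(r)$, 1-Lipschitz in $\log r$, with $1\le s(r)\le1+\log(r/r_0)$ for $r\ge r_0$, such that
$$\varrho\le1/r_0\ \text{ on }|z-x|\le r_0,\qquad\int_{r_0}^\infty\frac{dr}{r\,s(r)^2}\lesssim_K\log p.\tag{13}$$
For $r\ge r_0$ and $s=s(r)$, the points $t\in\Gamma$ with $r\le|t-x|\le2r$ satisfy
$$\varrho(t)\ge(ps)^K/r,\qquad\min_j|t-z_j|\ge r/(ps^5),\tag{14}$$
outside a set of length $\lesssim_Krs^{-5}$.

*Proof.* Write $r=e^\tau$ and $r_j=|z_j-x|$. With the constant of $\varrho$, let
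$$L(\tau)=\log\Big[\mathrm{const}\cdot r\prod_j(r+r_j)^{1/2}\Big].$$
This function is convex, with $1\le L'\le4p+1$. Let $\tau_0=\log r_0$ be its zero.

Let $\mathcal T$ consist of $[\tau_0,\tau_0+2K\log p]$ and the $O(\log p)$ points where $L'$ first reaches $2,4,8,\dots$. Put $s=1+\mathrm{dist}(\tau,\mathcal T)$. Equation (13) follows. For $\tau>\tau_0$ outside $\mathcal T$,
$$L\ge2K\log p+(s-1)L'/2.$$

We have
$$L-\log(r\varrho(t))=\tfrac12\sum_j\log\frac{r+r_j}{|t-z_j|}.$$
On the shell, the $j$th term has norm $\lesssim r/(r+r_j)$ in $L^5(|dt|/r)$. The sum thus has norm $\lesssim L'$. By Chebyshev's inequality, $r\varrho(t)\ge e^{L/2}$ outside length $\lesssim rs^{-5}$. This gives the first bound in Eq. (14) for large $s$; for bounded $s$ there is nothing to prove. The second bound excludes a further length $\lesssim rs^{-5}$. ∎

Call the points satisfying Eq. (14) *good*. Within distance $cr/(p^2s^5)$ of a good point $t$,
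$$|\varrho(z)/\varrho(t)-1|\lesssim p^2s^5|z-t|/r .\tag{15}$$

*Confinement to the band.* If $\deg S<N$, then $Se^{-g}$ is holomorphic off $[-1,1]$ and vanishes at infinity. Its squared modulus on the band is $|S|^2w$. Cauchy's formula therefore gives
$$\sum_{n<N}|P_n(z)|^2\lesssim e^{2U(z)}/\mathrm{dist}(z,[-1,1]).$$

Apply the Lemma with $\varrho=|Q|^{1/2}$, $x=1$ and $K=7$. In the disc of radius $r_0$ we have $|\mathrm{Re}\,V-U|\le1$. Subharmonicity of $\log\sum|P_ne^{-V}|^2$ then gives $\nu_N\lesssim1/r_0$ on $[1,1+r_0/2]$.

Farther out, $\nu_N(t)\lesssim e^{-2\varphi(t)}/(t-1)$. Since $|\varphi'|=\varrho$ and $\varphi\ge0$, Eqs. (14) and (15) force $\varphi\gtrsim s^2$ at good points. Summing over dyadic shells, and treating the left edge likewise, shows that the $\nu_N$-mass outside the band is $O(\log p)$.

Restricting $w$ to the band increases $\nu_N$ there, by the extremal property of $\sum|P_n|^2$, and preserves its total mass. So it changes $\mathcal N$ by $O(\log p)$. From now on $w$ is so restricted.

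*Passage to the circle.* Let $w_\pm=w\,[(1+x)/(1-x)]^{\pm1/2}$, with mean counting functions $\mathcal N_\pm$. Multiplying a weight by an increasing function $e^f$ lowers its counting function. Indeed, along the weights $we^{\lambda f}$, with correlation kernel $K_\lambda$,
$$\partial_\lambda\mathcal N(x)=\iint_{t\le x<t'}(f(t)-f(t'))K_\lambda(t,t')^2\,dt\,dt'\le0 .$$
Multiplying a weight by $(1\pm x)^2$ changes its counting function by at most $1$, since the two projections differ by a difference of rank-one projections. Comparing $w$ with $w_\pm$, and $(1+x)^2w_-$ with $(1-x)^2w_+$, gives
$$\mathcal N_+\le\mathcal N\le\mathcal N_-\le\mathcal N_++2 .$$

Consider the ensemble of $n=2N$ points on the unit circle with weight $w(\cos\theta)$, and let $\nu(\theta)$ be its mean density. Split the span of $e^{i(j+1/2)\theta}$, $-N\le j<N$, into even and odd parts. This shows that the mean number of points with $\cos\theta\le x$ is $\mathcal N_+(x)+\mathcal N_-(x)$.

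Put $\sigma(\theta)=\nu_D(\cos\theta)|\sin\theta|$. It has mass $n$ and the form required in the Lemma. It now suffices to show that $\nu-\sigma$ has integral $O(\log^2p)$ over every arc.

Set $D(z)=\exp\{-\int\log(1-ze^{-it})\sigma(t)dt\}$. Because there is a single band, Eq. (2) shows that $|D|^2$ is proportional to $w(\cos\theta)$ on the whole circle. The unimodular function $b=z^nD/\overline D$ has $(\arg b)'=2\pi\sigma$.

Let $\phi$ be the orthonormal polynomial of degree $n-1$ for $|D|^2d\theta/2\pi$, and $\phi^*$ its reversal. Put $h=D\phi^*$ and $B=z\phi/\phi^*$. Then $h$ has no zeros in the closed disc, $B$ is a Blaschke product, and $b=Bh/\overline h$ on the circle.

The Christoffel–Darboux formula gives $2\pi\nu=|h|^2(\arg B)'$. Khrushchev's formula [15] states that $|h|^2=\mathrm{Re}\,[(1+Bf)/(1-Bf)]$ on the circle, for a holomorphic $f$ with $|f|\le1$ in the disc. Hence
$$\pi(\nu-\sigma)=\frac d{d\theta}\mathrm{Im}\,H,\qquad H'=\frac{B'f}{1-Bf}-\frac{h'}h.\tag{16}$$

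Let $\mathcal K\subset H^2$ consist of the products of $D$ with polynomials of degree less than $n$. Let $k_z$ be the normalized reproducing kernel of the Hardy space $H^2$. The Christoffel–Darboux formula also gives
$$\kappa(z):=1-\mathrm{dist}(k_z,\mathcal K)^2=|h(z)|^2(1-|B(z)|^2).\tag{17}$$

*A comparison weight.* We discretize $\sigma$ as in weighted approximation theory [16]. Divide the circle into $n$ arcs of unit mass, with lengths $l_j$ and angular centres of mass $\theta_j$. Put $a_j=(1-l_j/10)e^{i\theta_j}$ and
$$h_0=D\prod_j|a_j|^{-1/2}(1-\bar a_jz).$$
We claim that
$$p^{-C_0}\le|h_0|\le p^{C_0}\tag{18}$$
for an absolute $C_0$.

Fix $x$ on the circle and use the Lemma with $\varrho=\sigma$ and $K=7$. Let $d_j$ be the distance from $x$ to the $j$th arc. If $d_j\ge l_j$, that arc contributes $O(l_j^2/d_j^2)$ to $\log|h_0(x)|$, by Taylor's formula. Otherwise it contributes $O(1+\log^+[l_j/\max(d_j,r_0)])$, by Eq. (13). Only $O(1)$ arcs come within $r_0$ of $x$. If $l(t)$ is the length of the arc containing $t$, it follows that
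$$\big|\log|h_0(x)|\big|\lesssim1+\int_{|t-x|>r_0}\min\Big(1,\frac{l(t)}{|t-x|}\Big)\frac{|dt|}{|t-x|}.$$
At good points with large $s$, Eqs. (14) and (15) give $l(t)\lesssim rs^{-5}$. The integral is thus $O(\log p)$, which proves Eq. (18).

Let $B_0$ be the Blaschke product with zeros $a_j$, normalized so that $b=B_0h_0/\overline{h_0}$. Then $\mathcal K=h_0(H^2\ominus B_0H^2)$, so
$$\log\kappa=\log(1-|B_0|^2)+O(\log p).\tag{19}$$
By Schwarz–Pick, $\log(1-|B|^2)$ and $\log(1-|B_0|^2)$ are Lipschitz in the hyperbolic metric. Hence the harmonic function $\log|h|$ oscillates by $O(\log p)$ on unit hyperbolic balls. Equation (16) yields
$$(1-|z|)|H'(z)|\lesssim\log p.\tag{20}$$

Let $\Pi$ be the projection onto $H^2$. The function $k_z-h_0B_0\Pi(\overline{B_0}k_z/h_0)$ belongs to $\mathcal K$, and
$$\Pi(\overline{B_0}k_z/h_0)=\Pi\big(\overline{h_0}^{\,-1}\Pi(\bar bk_z)\big).$$
Therefore
$$1-\kappa(z)\le p^{4C_0}\|\Pi(\bar bk_z)\|^2.\tag{21}$$

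*Improvement at regular scales.* Fix $x$ on the circle, and now apply the Lemma with a large absolute $K$, chosen after $C_0$. We claim that for $r_0\le r\le\frac12$,
$$r\,|H'((1-r)x)|\lesssim s(r)^{-2}\log p.\tag{22}$$
By Eq. (20) we may assume that $s=s(r)$ is large. Put $\epsilon=r(ps)^{-K/2}$.

Let $t$ be a good point with $rs^{-5}\le|t-x|\le rs^5$, and let $z=(1-\epsilon)t$. Then $\sigma(t)\gtrsim(ps)^K/(rs^5)$. Take a smooth cutoff $\chi$ to the arc of radius $r(ps)^{-K/4}$ around $t$.

For $\lambda>0$ and any smooth $\gamma$, Fourier expansion gives $\|\Pi\gamma\|\le\lambda^{-1}\|(\lambda-i\partial_\theta)\gamma\|$. Take $\gamma=\bar b\chi k_z$ and $\lambda=2\pi\sigma(t)$. With Eq. (15) we obtain
$$\|\Pi(\bar bk_z)\|\le\|(1-\chi)k_z\|+\frac{\|(\chi k_z)'\|}{2\pi\sigma(t)}+\Big\|\Big(1-\frac\sigma{\sigma(t)}\Big)\chi k_z\Big\|\lesssim(ps)^{-K/8}.$$
By Eq. (21), $-\log\kappa\lesssim s^{-5}$ at these points.

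At any other point $(1-\epsilon)t'$, compare with a good point at distance $\asymp r$ from $x$. Equation (19) and the Lipschitz bound give
$$-\log\kappa\lesssim\log(ps)+\log(1+|t'-x|/r).$$
The exceptional points $t'$ have measure $\lesssim s^{-5}$ for the weight $r/(r^2+|t'-x|^2)$.

Now $-\log\kappa$ is nonnegative and subharmonic, since
$$\Delta(-\log\kappa)=4|B'|^2/(1-|B|^2)^2.\tag{23}$$
Its Poisson majorant in the disc of radius $1-\epsilon$ gives
$$0\le-\log\kappa\lesssim\delta:=s^{-4}\log p$$
on the unit hyperbolic ball around $(1-r)x$.

The right side of Eq. (23) is itself subharmonic. Green's formula and the mean value inequality therefore give $r|B'|/(1-|B|^2)\lesssim\sqrt\delta$ on a smaller ball. By Eq. (17), $\log|h|$ oscillates there by $O(\delta+\sqrt\delta)$. Equation (16) now proves Eq. (22).

Let $r_*=\min(r_0,\frac12)$. Integrating Eqs. (20) and (22) along the radius, and using Eq. (13), gives
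$$|H((1-r_*)x)-H(0)|\lesssim\log^2p.$$
Finally, $\frac d{d\theta}\mathrm{Im}\,H\ge-\pi\sigma$, and $\sigma$ has mass $O(1)$ within distance $r_*$ of $x$. Up to $O(1)$, the value $\mathrm{Im}\,H(x)$ therefore lies between the means of $\mathrm{Im}\,H$ over the two adjacent arcs of length $r_*$. By (a) and Eq. (20), both means equal $\mathrm{Im}\,H((1-r_*)x)+O(\log p)$. Thus $\mathrm{Im}\,H$ has oscillation $O(\log^2p)$ on the circle, and (II) is proved.

**D.** Both examples use narrow wells. The fluid can place a fractional charge in a well, whereas the eigenvalues fill the wells of charge above $\frac12$. We use the bound, valid for every nonzero polynomial $S$ of degree less than $N$,
$$\nu_N(x)\ge S(x)^2w(x)\Big/\int S^2w .\tag{24}$$

*Many bands.* Let $k=\lfloor(p-1)/4\rfloor$ and $0<\epsilon<\frac12$. Assign charges $m_j$ to the integers $|j|\le2k$:

- $m_0=N-2k$;
- $m_j=\frac12-\epsilon$ for $1\le|j|\le k$ (light wells);
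- $m_j=\frac12+\epsilon$ for $k<|j|\le2k$ (heavy wells).

They sum to $N$. Let $T$ be the even polynomial of degree at most $4k$ with $T(j)=m_j$. Put $\Lambda=\log(1/\delta)$ and
$$V=\delta^{-2}\Omega-\Lambda T,\qquad\Omega(x)=(1+x^2)^{p-4k-1}\prod_{|j|\le2k}(x-j)^2 .$$
This potential is even and has degree $2p$. Let $\delta\to0$ with everything else fixed; in this example constants may depend on $p$ and $N$.

Spreading each charge over an interval of length $\delta$ gives energy $-\Lambda\sum m_j^2+O(1)$. Since $|T|+\log(1+|x|)=O(1+\Omega)$, the minimizer satisfies $\int\Omega\nu_D=O(\Lambda\delta^2)$. So all but $o(1)$ of its mass lies within $\Lambda\delta$ of the wells. If $n_j$ is the mass near $j$, its energy is at least $\Lambda\sum(n_j^2-2m_jn_j)-o(\Lambda)$. Hence $n_j\to m_j$.

For a heavy well $j$, take $S=x^{m_0}\prod_{i}(x-i)$, the product running over the other heavy wells. Its degree is $N-1$. By Laplace's method, the contributions to $\int S^2w$ are of order

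- $\delta^{-2\epsilon}$ from the well $j$;
- $\delta^{2-2\epsilon}$ from each other heavy well;
- $\delta^{2\epsilon}$ from each light well;
- $\delta$ from the origin.

By Eq. (24), $\nu_N$ gives each heavy well mass at least $1-o(1)$. To the right of $k+\frac12$, the two masses thus differ by at least $k(\frac12-\epsilon)-o(1)$. Letting $\epsilon\to0$ proves (III).

*A single band.* Here we place the wells in geometric progression, as in Newman's approximation of $|x|$ [17]. Let $M$ be a large integer, $k=M^2$ and $N=2k$. Put $\xi_j=\frac18e^{-j/M}$ for $1\le j\le k$.

The heavy points $y=\pm(\frac14+\xi_j)$ have charge $m_y=\frac34$. The light points $y=\pm(\frac14-\xi_j)$ have charge $m_y=\frac14$. Distinct points are more than $2d$ apart, where $d=e^{-2M}$.

Let $n$ be an even integer with $\delta:=n^{-1/2}\asymp e^{-\Lambda M}$, where $\Lambda$ is a large absolute constant. Let $b_y$ be the probability density on $[-1,1]$ proportional to $[1-(x-y)^2/4]^n\sqrt{1-x^2}$. Then
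$$\sum_ym_yb_y(x)=h(x)\sqrt{1-x^2},$$
where $h$ is an even polynomial of degree $2n$, nonnegative on $\mathbb R$.

Define $V'$ as the polynomial part of $\pi h(z)\sqrt{z^2-1}$. For the density above, $V'-g'=\pi h\sqrt{z^2-1}$, so Eq. (2) holds. Hence it is the Dyson density of an even single-band potential of degree $2n+2$.

Since $b_y(t)\lesssim\delta^{-1}e^{-(t-y)^2/4\delta^2}$,
$$\Big|\int\log|x-t|\,b_y(t)dt-\log(|x-y|+\delta)\Big|\lesssim\frac\delta{|x-y|+\delta}.$$
These errors sum to $O(1)$. Thus $w\lesssim\prod_y(|x-y|+\delta)^{-2m_y}$ on $\mathbb R$, and the reverse bound holds on $[-1,1]$.

For a heavy point $y_0$, let $S$ be the product of $x-y$ over the other heavy points. Then
$$S^2w\lesssim\frac{\Theta(x)}{(|x-y_0|+\delta)^2},\qquad\Theta(x)=\frac{\prod_{\rm heavy}(|x-y|+\delta)^{1/2}}{\prod_{\rm light}(|x-y|+\delta)^{1/2}},$$
with the reverse bound for $|x-y_0|\le\delta$.

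We claim that $\Theta=e^{O(M)}$, apart from the factor of the point within distance $d$ of $x$, if there is one. In the other factors $\delta$ may be dropped, at a total cost of a bounded factor. Take $x\ge0$, and pair the heavy and light points with the same $\xi_j$.

The pairs near $-\frac14$ contribute $O(\sum\xi_j)=O(M)$ to $|\log\Theta|$. A pair near $\frac14$ contributes $\frac12\log\coth(|t_j|/2)$, where $t_j=\log|x-\frac14|-\log\xi_j$. The $t_j$ are spaced by $1/M$. Omitting the nearest one on each side of zero, these terms sum to at most $M\int_0^\infty\log\coth(t/2)dt=O(M)$. The remaining factors of the two omitted pairs contribute $O(\log(1/d))=O(M)$. This proves the claim.

The integral of $S^2w$ over $|x-y_0|\le\delta$ is therefore at least $e^{-CM}\delta^{-1/2}$. Its integral over $|x-y_0|\ge d$ is at most $e^{CM}$, with $C$ independent of $\Lambda$.

For large $\Lambda$, Eq. (24) shows that $\nu_N$ gives mass at least $\frac78$ to the $d$-neighbourhood of each heavy point. The half-line $x>\frac14$ thus has genuine mass at least $\frac78k$ and Dyson mass $\frac34k+o(1)$. Hence $\mathcal D\ge M^2/8-o(1)$, while the degree is $\asymp e^{2\Lambda M}$. Choosing the largest $M$ allowed by $p$ proves (IV).

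In summary, for unitary ensembles with polynomial confinement, Dyson's density gives the integrated density of states with an error bounded in terms of the degree alone, however close the model is to a phase transition. The worst error grows linearly with the degree in general, and as its squared logarithm for a single band. We have not determined the best constants, and the single-band example uses $N$ of order $\log^2p$. The orthogonal and symplectic ensembles are not treated.

---

**References**

[1] E. Kanzieper and V. Freilikher, Phys. Rev. Lett. **78**, 3806 (1997); chao-dyn/9701006.

[2] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).

[3] P. Deift, T. Kriecherbauer, and K. T.-R. McLaughlin, J. Approx. Theory **95**, 388 (1998).

[4] F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005).

[5] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides, and X. Zhou, Comm. Pure Appl. Math. **52**, 1335 (1999).

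[6] T. Kriecherbauer, K. Schubert, K. Schüler, and M. Venker, Markov Process. Related Fields **21**, 639 (2015).

[7] A. Martínez-Finkelshtein, R. Orive, and E. A. Rakhmanov, Commun. Math. Phys. **333**, 1109 (2015).

[8] M. J. Bowick and E. Brézin, Phys. Lett. B **268**, 21 (1991).

[9] T. Claeys and M. Vanlessen, Commun. Math. Phys. **273**, 499 (2007).

[10] D. Dai, J.-H. Du, and C. Lu, arXiv:2609.26412.

[11] M. Maïda and É. Maurel-Segala, Probab. Theory Related Fields **159**, 329 (2014).

[12] V. V. Andrievskii and H.-P. Blatt, *Discrepancy of Signed Measures and Polynomial Approximation* (Springer, 2002).

[13] J. Shohat, Duke Math. J. **5**, 401 (1939); S. S. Bonan and D. S. Clark, J. Approx. Theory **63**, 210 (1990).

[14] M. Bertola, B. Eynard, and J. Harnad, J. Phys. A **36**, 3067 (2003).

[15] S. Khrushchev, J. Approx. Theory **108**, 161 (2001); B. Simon, *Orthogonal Polynomials on the Unit Circle*, Part 2 (AMS, 2005), Sec. 9.2.

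[16] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569 (Springer, 1994).

[17] D. J. Newman, Michigan Math. J. **11**, 11 (1964).
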